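# Beating the Empty Investment Is Hard for a Single Hub, Even with a Much Larger Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transit investment problem of Bullinger, Elkind and Köck, a planner multiplies the travel times of $\beta$ edges of an $m$-vertex network by a discount factor $\alpha$. The aim is to minimize the total or the maximum travel time of $n$ agents. Upgrading nothing is a $1/\alpha$-approximation. We prove that, for every fixed rational $\alpha\in(0,1)$ and both objectives, no smaller constant is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$, even if all agents travel to one hub.

We then determine how far a planner must overspend to do better on such instances. Under the Exponential Time Hypothesis, the barrier persists for polynomial-time algorithms that upgrade $m^{1/g(m)}\beta$ edges, for any computable, nondecreasing and unbounded $g$. This is tight: for all fixed $\delta,\varepsilon>0$, upgrading $O((m+n)^\delta)\beta$ edges gives a $(1+\varepsilon)$-approximation. For total travel time and quasi-polynomial algorithms, the same jump occurs between the factors $\log^{1-\eta}m$, for any fixed $\eta>0$, and $O(\log(m+n))$, unless NP has quasi-polynomial algorithms.

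## 1 Introduction

A city that can speed up only a few streets has to decide which ones. Bullinger, Elkind and Köck (2026) model this decision as the *transit investment problem*. Agents take shortest paths in a weighted graph, and a planner discounts $\beta$ edges by a factor $\alpha$. Efficiency is measured by the sum of the travel times (the utilitarian cost), and fairness by their maximum (the egalitarian cost).

No investment shortens a journey by more than the factor $\alpha$, so the empty investment is a $1/\alpha$-approximation. For $\alpha\in(0,1)$, Bullinger et al. exclude ratios below $(1+\alpha)/(2\alpha)$ for the egalitarian cost. They leave open whether $1/\alpha$ can be improved, and whether the utilitarian cost is hard to approximate at all. They also identify a better-behaved domain: if all agents share a hub, the problem is fixed-parameter tractable in the number of agents.

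We show that the hub does not help with approximation. For every fixed rational $\alpha\in(0,1)$ and either objective, every constant ratio below $1/\alpha$ is NP-hard on hub instances. This answers both questions.

A natural response is to relax the budget, and to compare the result with the optimum for the original budget. Our main contribution is that this is futile up to a sharp threshold. Under the Exponential Time Hypothesis (ETH), a subpolynomial increase of the budget does not allow a polynomial-time algorithm to guarantee any constant below $1/\alpha$. Every polynomial increase allows it to guarantee $1+\varepsilon$. For quasi-polynomial algorithms and the utilitarian cost, the threshold is logarithmic up to an arbitrarily small change in the exponent, unless NP has quasi-polynomial algorithms.

The lower bounds face two obstacles. First, edges are undirected and all routes end at the hub, so a poorly served agent can walk to a well-served one and share her route. We arrange copies of a hard instance so that each such detour bypasses only one copy, and is longer than the copy it bypasses. Second, a partly upgraded route is still useful. It is not enough to prevent the planner from upgrading whole routes. We must prevent her from upgrading even a small, scattered part of a typical route.

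## 2 Related Work

Dilkina et al. (2011) prove NP-hardness for a related problem in which vertices are upgraded. Lin and Mouratidis (2015) give heuristics for utilitarian edge upgrading. The best previous lower bound that we know for our model with $\alpha>0$ is the egalitarian bound of Bullinger et al. (2026). It uses hub instances and does not allow overspending.

In length-constrained Steiner tree problems, routes may only use purchased edges. Marathe et al. (1998) approximate cost and length within logarithmic factors. Hershkowitz and Huang (2025) prove hardness when the length bound is relaxed by a factor below 3, and Belgi and Nutov (2026) treat larger factors when costs are on vertices. These results concern fully purchased routes, so they do not bound the value of a partial upgrade. In buy-at-bulk network design, Andrews (2004) controls detours between many terminal pairs through large girth. Chuzhoy et al. (2008) treat a single sink by nesting set cover instances.

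Section 4.2 uses a variant of the partition systems of Feige (1998). It arranges them in a tree, following the approach to group Steiner tree of Halperin and Krauthgamer (2003) and the branching-process analysis of Halperin et al. (2007). Our analysis has to allow upgrades that are not contiguous.

Section 4.3 builds on the recent superpolylogarithmic lower bounds for directed Steiner tree. We take the short records and the one-bit test of Claim 4.8 from Belgi and Nutov (2026, Section 3). Fixing one history per record sequence and charging terminals to purchases are also their ideas, and those of Hajiaghayi and Yun (2026). We know the latter work through the account of Belgi and Nutov. It obtains a polynomial gap from Clique and counts only "flagged" wrong answers, as we do. Our additions are soundness when most stages are left unpurchased, and the passage to undirected graphs with edge upgrades.

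## 3 Preliminaries

We write $[i]=\{1,\dots,i\}$, $[i]_0=\{0,\dots,i\}$ and $x^+=\max\{x,0\}$. Logarithms are binary and algorithms are deterministic. The discount factor $\alpha\in(0,1)$ is a fixed rational number.

A *hub instance* consists of a connected undirected graph $G=(V,E,w)$ with $m$ vertices and nonnegative rational weights, a hub $t\in V$, a budget $\beta\in\mathbb N$, and $n$ agents. Agent $a$ has a terminal $s_a$. Upgrading $S\subseteq E$ multiplies the weights in $S$ by $\alpha$, and $\delta_S(a)$ is the resulting distance from $s_a$ to $t$. The two objectives are
$$c^{\rm UT}(S)=\sum_a\delta_S(a)\qquad\text{and}\qquad c^{\rm EG}(S)=\max_a\delta_S(a).$$
We write $c^\star$ for either one, and put $\mathrm{OPT}=\min_{|S|\le\beta}c^\star(S)$. A *$(\gamma,C)$-algorithm* returns, on every hub instance, a set $S$ with $|S|\le C\beta$ and $c^\star(S)\le\gamma\,\mathrm{OPT}$. The factor $C$ may depend on the size of the instance.

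**Example 3.1.** Join $t$ to $v_1$ and $v_2$ by edges of weight 1. Join $s_1$ to both $v_1$ and $v_2$, and $s_2$ to $v_2$ only, by access edges of weight $\lambda$. Upgrade $\{t,v_1\}$. The direct route from $s_2$ still costs $1+\lambda$, but the detour $s_2,v_2,s_1,v_1,t$ costs $\alpha+3\lambda$. Short access edges therefore invite detours. Long ones make up much of each journey, and the planner can save time by upgrading them. ◁

It is convenient to work with *link networks*. These are undirected graphs in which each link $e$ has a positive integer length $\ell(e)$ and a price $\pi(e)$, which is the reciprocal of a positive integer. An *investment* $y$ assigns each link a number $y(e)\in[0,1]$. It has price $\pi(y)=\sum_e\pi(e)y(e)$ and changes the length of $e$ to $(1-(1-\alpha)y(e))\ell(e)$. It is *integral* if all its values are 0 or 1.

**Observation 3.2.** Let $Q$ be a common denominator of the prices. Replace each link of length $\ell$ and price $1/q$ by a path of $Q/q$ edges of weight $\ell q$. Every edge set $S$ defines an investment $y$, namely the upgraded fraction of each path, and every integral investment arises in this way. We have $|S|=Q\pi(y)$, and distances between original vertices under $S$ are $Q$ times those under $y$.

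## 4 Results

Our main result is the following lower bound.

**Theorem 4.1.** *Fix a rational $\alpha\in(0,1)$, a constant $1\le\gamma<1/\alpha$, and either objective. The following hold even on hub instances with $n\le m$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(\gamma,C)$-algorithm for any constant $C$.*

*(b) Unless NP has quasi-polynomial algorithms, there is no quasi-polynomial-time $(\gamma,\log^{1-\eta}m)$-algorithm for any constant $\eta\in(0,1)$.*

*(c) Under ETH, there is no polynomial-time $(\gamma,m^{1/g(m)})$-algorithm for any computable, nondecreasing and unbounded $g:\mathbb N\to\mathbb N$.*

Section 4.1 reduces the theorem to the construction of certain gadgets. Sections 4.2 and 4.3 construct them, and Section 4.4 gives the matching algorithms. In Sections 4.1 to 4.3, we fix a rational $\varepsilon>0$ and an integer $L$ with
$$\gamma(\alpha+2\varepsilon)<1-2\varepsilon,\qquad L=\lceil 1/(\alpha\varepsilon)\rceil .$$
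Hidden constants may depend on $\alpha$ and $\varepsilon$.

### 4.1 Controlling Detours

A *gadget* is a connected link network with a root and a family $(V_g)_{g\in\mathcal G}$ of nonempty sets of non-root vertices, called *groups*. We write $\operatorname{dist}_y(g)$ for the distance under $y$ from the root to the nearest vertex of $V_g$. A group is not a vertex, so no path can take a detour through it.

We now turn groups into vertices. Given gadgets $\Gamma_1,\dots,\Gamma_L$ and a positive integer $D$, their *chain* is built as follows. Start with one copy of $\Gamma_1$, which has the empty *address*. For every copy of $\Gamma_j$ with address $(g_1,\dots,g_{j-1})$, every group $g_j$, and every vertex $v\in V_{g_j}$ of that copy:

- If $j<L$, attach a fresh copy of $\Gamma_{j+1}$ with address $(g_1,\dots,g_j)$ by identifying its root with $v$.
- If $j=L$, join $v$ to the *end vertex* $z_{(g_1,\dots,g_L)}$ by a *connector* of length $\lambda=\lceil D/(2\alpha)\rceil\le D/\alpha$.

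Copies of $\Gamma_j$ are at *level* $j$, and many of them can share an address. For an investment $y$ in the chain and an address $\sigma$, let $y^\sigma(e)$ be the maximum of $y$ over the copies of $e$ in the gadgets with address $\sigma$. We write $g_{<j}=(g_1,\dots,g_{j-1})$.

**Lemma 4.2.** *For every investment $y$ and every $g=(g_1,\dots,g_L)$, the distance from the root of the chain to $z_g$ is at least*
$$\sum_{j=1}^L\min\{D,\ \operatorname{dist}_{y^{g_{<j}}}(g_j)\}.$$

*Proof.* Take a simple path from the root to $z_g$, and let $z_{g^1},\dots,z_{g^s}=z_g$ be the end vertices on it, in order. The path has $2s-1$ connectors. Removing them and the end vertices leaves paths $P_1,\dots,P_s$.

The copies form a rooted tree. Path $P_i$ ends in a level-$L$ copy $A_i$ with address $g^i_{<L}$. For $i>1$, it starts in a level-$L$ copy $A_i'$ with address $g^{i-1}_{<L}$. Let $j_i$ be the level of the deepest common ancestor of $A_i$ and $A_i'$, and put $j_1=0$. For $i>1$, both addresses extend that of the common ancestor. Hence $g^{i-1}$ and $g^i$ agree in their first $j_i-1$ coordinates.

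Let $j>j_i$, and let $A$ be the level-$j$ ancestor of $A_i$. Copies are attached at single vertices. So $P_i$ enters $A$ at its root and runs inside $A$ to the vertex where the next ancestor of $A_i$, or the connector, is attached. That vertex is in the group $g^i_j$. This part of $P_i$ therefore has length at least $\operatorname{dist}_{y^{g^i_{<j}}}(g^i_j)$.

Now let $j\in[L]\setminus\{j_2,\dots,j_s\}$, and take the last $i$ with $j_i<j$. Every later index $i'$ has $j_{i'}>j$, so $g^i$ and $g$ agree in their first $j$ coordinates. Thus the level-$j$ links of the path pay for the $j$-th summand. At most $s-1$ summands remain, each at most $D$. The connectors pay for them, since their total length is at least $2(s-1)\alpha\lambda\ge(s-1)D$. ∎

Our main gadgets come with a positive integer $h$, their *height*. Define the *saving* of a group by $\operatorname{sav}_y(g)=(h-\operatorname{dist}_y(g))^+$. A gadget is

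- *improvable* if some integral investment of price at most $h$ has $\operatorname{dist}_y(g)\le(\alpha+\varepsilon)h$ for every group $g$;
- *$K$-resistant* if every investment satisfies $\mathbb E_g[\operatorname{sav}_y(g)]\le\varepsilon h+\pi(y)/K$, where $g$ is a uniformly random group.

A distance is a minimum of affine functions of $y$, so savings are convex in $y$. Hence **it suffices to check resistance for integral investments**.

The *size* of a gadget is the maximum of its height, its link lengths, the least common denominator of its prices, and its numbers of vertices, links and groups.

**Lemma 4.3.** *From a gadget of size $s$, one can construct in time $s^{O(1)}$ a hub instance with $|\mathcal G|\le n\le m$ and the following properties.*

*(i) If the gadget is improvable, some set of at most $\beta$ edges gives every agent cost at most $(\alpha+2\varepsilon)\beta$.*

*(ii) If the gadget is $K$-resistant, every set of at most $\varepsilon K\beta$ edges leaves an average cost of at least $(1-2\varepsilon)\beta$.*

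*Proof.* Form the chain of $L$ copies of the gadget with $D=h$. Divide the prices at level $j$ by $|\mathcal G|^{j-1}$, and give connectors price 1. The root is the hub, and each end vertex is the terminal of one agent. Apply Observation 3.2 with the least common denominator $Q$, and put $\beta=QhL$. As $L$ is constant, the instance has size $s^{O(1)}$. We argue in the link network, where prices and distances are smaller by the factor $Q$.

For (i), apply the improving investment to the first copy. For each group, select the copy attached for that group at its nearest vertex, and continue recursively. One copy is selected per address, so each level has price at most $h$. Every agent has cost at most $(\alpha+\varepsilon)hL+h/\alpha\le(\alpha+2\varepsilon)hL$.

For (ii), let $\pi(y)\le\varepsilon KhL$ and choose $g\in\mathcal G^L$ uniformly. Then $g_j$ is independent of $g_{<j}$. By Lemma 4.2 and resistance, the average cost is at least
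$$\sum_{j=1}^L\Big(h-\varepsilon h-\frac1K\,\mathbb E\big[\pi(y^{g_{<j}})\big]\Big),$$
where $\pi(y^\sigma)$ uses the original prices of the gadget. By our scaling, $\mathbb E[\pi(y^{g_{<j}})]$ is at most the amount that $y$ spends at level $j$. The sum is thus at least $(1-\varepsilon)hL-\pi(y)/K\ge(1-2\varepsilon)hL$. ∎

By the choice of $\varepsilon$, a $(\gamma,C)$-algorithm for either objective **distinguishes improvable from $K$-resistant gadgets whenever $C\le\varepsilon K$**. We only need to compute the average cost of its output.

In the reductions below, a satisfiable input always gives nonempty groups. Any input that gives an empty group can be rejected immediately, so we disregard this case.

### 4.2 Constant and Logarithmic Budget Factors

We start from set systems in which it is hard to cover many elements without covering some of them repeatedly. The proof is in Appendix A.

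**Lemma 4.4.** *Given a 3-CNF formula of size $\nu$ and an integer $h\ge2$, one can construct in time $\nu^{O(\log h)}$ an integer $q$ and an indexed family $\mathcal S$ of subsets of a set $U$, each of size $|U|/q$, as follows. If the formula is satisfiable, $q$ of the sets partition $U$. Otherwise, for every subfamily, the number $Z$ of its sets that contain a uniformly random element satisfies*
$$\mathbb E[(Z-1)^+]\ge\tfrac13\Pr[Z\ge1]^2-h^{-2}.\tag{1}$$

We arrange these sets in a tree. Inequality (1) forces the upgraded links that an agent can use to branch often, so that few of them lie on any one route.

**Lemma 4.5.** *Given a 3-CNF formula of size $\nu$ and an integer $h\ge2$, one can construct a gadget of height $h$ whose size and construction time are $\nu^{O(h\log h)}$. It is improvable if the formula is satisfiable, and $(\varepsilon h/7)$-resistant otherwise.*

*Proof.* The vertices are the sequences $v=(S_1,\dots,S_i)\in\mathcal S^i$ with $0\le i\le h$, and the root is the empty sequence. A vertex of depth $|v|=i\ge1$ is joined to its parent by a link of length 1 and price $q^{-i}$. For each $g=(e_1,\dots,e_h)\in U^h$ there is a group, consisting of the leaves with $e_j\in S_j$ for all $j$.

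Suppose that the formula is satisfiable. Upgrade the link above each vertex whose entries all belong to the partition. This has price 1 per depth and gives every group distance $\alpha h$.

Now suppose that it is unsatisfiable. Fix an integral investment, and let $Y$ be the set of vertices whose upper link is upgraded. Its price is $X=\sum_{v\in Y}q^{-|v|}$, and we may assume $X>0$. Choose $g$ uniformly. Call $v=(S_1,\dots,S_i)$ *active* if $e_j\in S_j$ for all $j\le i$, which has probability $q^{-i}$. Define
$$H(v)=\mathbf 1[v\in Y]+\max_{S\ni e_{i+1}}H(vS),$$
where $vS$ is the child of $v$ given by $S$, and the maximum is 0 at a leaf. Then $H(v)$ depends only on $e_{i+1},\dots,e_h$, and $\operatorname{sav}_y(g)\le H(\text{root})$.

Let $X\mu_r$ be the expected number of active vertices $v\in Y$ with $H(v)\ge r$. Thus $\mu_1=1$. We claim that
$$\mu_r-\mu_{r+1}\ge\tfrac13\mu_{r+1}^2-h^{-2}\qquad(r\ge1).\tag{2}$$

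For $v$ of depth $i$, let $Z_v$ count the sets $S\ni e_{i+1}$ with $H(vS)\ge r$, and put $Z_v=0$ at a leaf. The active vertices with $H\ge r$ form a rooted subtree, possibly empty, in which $v$ has $Z_v$ children. Each leaf of this subtree belongs to $Y$ and has $H=r$. The number of its leaves is at least the sum of $(Z_v-1)^+$ over its vertices. Since $Z_v$ is independent of whether $v$ is active,
$$X(\mu_r-\mu_{r+1})\ge\sum_{v\in Y}q^{-|v|}\,\mathbb E[(Z_v-1)^+].$$
Conditioning on $e_{i+2},\dots,e_h$ fixes the subfamily $\{S:H(vS)\ge r\}$ and leaves $e_{i+1}$ uniform. So (1) and Jensen's inequality give $\mathbb E[(Z_v-1)^+]\ge\frac13\Pr[Z_v\ge1]^2-h^{-2}$. For $v\in Y$, the event $Z_v\ge1$ is the event $H(v)\ge r+1$. Applying Jensen's inequality again, with weights $q^{-|v|}/X$, proves (2).

It follows by induction that $\mu_r\le7/r$ for all $r\in[h]$. Indeed, suppose that $\mu_r\le7/r$ and $\mu_{r+1}>7/(r+1)$, with $r+1\le h$. Then the left side of (2) is below $14/(r+1)^2$, while the right side exceeds $15/(r+1)^2$.

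On an active path attaining $H(\text{root})$, all vertices of $Y$ except the lowest $r-1$ have $H\ge r$. Hence $\mathbb E[H(\text{root})]\le r-1+7X/r$. Taking $r=\lceil\varepsilon h\rceil$ gives the bound $\varepsilon h+7X/(\varepsilon h)$. ∎

*Proof of Theorem 4.1(a) and (b).* By Lemmas 4.3 and 4.5, a $(\gamma,C)$-algorithm with $C\le\varepsilon^2h/7$ decides 3-SAT from one instance of size $\nu^{O(h\log h)}$. For (a), take a sufficiently large constant $h$. For (b), take $h=\lceil\log^{2/\eta}\nu\rceil$. The instance has quasi-polynomial size, and $\log m\le h^{1+\eta}$ for large $\nu$. Consequently, $\log^{1-\eta}m\le h^{1-\eta^2}\le\varepsilon^2h/7$ for large $\nu$. ∎

### 4.3 Subpolynomial Budget Factors

The preceding gadget remembers all $h$ choices, so its size is exponential in $h$. The next one forgets its choices every $L$ steps and keeps only a short record of each. We use the following theorem, which says that ETH implies the Parameterized Inapproximability Hypothesis.

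**Theorem 4.6 (Guruswami et al., 2024).** *Assume ETH. There is a constant $\varepsilon_0\in(0,1)$ such that, for no computable $f$, the following problem can be solved in time $f(k)N^{O(1)}$. Given a binary constraint satisfaction problem (CSP) with $k$ constraints and alphabet size $N$, distinguish whether it is satisfiable or every assignment violates at least $\varepsilon_0k$ constraints.*

**Lemma 4.7.** *There is a computable function $p=p(k)$ with the following property. Given such a CSP with $N\ge2^{p^2}$, one can either recognize it as unsatisfiable or construct a gadget with at least $N^{1/p^2}$ groups. The size and the running time are $N^{O(1)}$, with an exponent independent of $k$. The gadget is improvable if the CSP is satisfiable. It is $K$-resistant, with $K=N^{\varepsilon_0/(2p^2)}/(2p)$, if every assignment violates at least $\varepsilon_0k$ constraints.*

*Proof.* Put $\tau=\varepsilon_0/20$. Fix an integer $d$ with $(1-\tau)^d\le\varepsilon$, and a rational $\theta\in(0,1)$ with $(2e^2/\theta)^\theta\le e^{\varepsilon_0/40}$. Set
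$$h=Lk^d,\qquad \rho=\lceil2h/\theta\rceil,\qquad p=hk\rho,\qquad b=\lceil6\log N/p^2\rceil,\qquad B=2kb.$$
Then $6\log N\le bp^2\le7\log N$.

**Stages and cells.** List all $d$-tuples of constraints, each $L$ times. The $h$ entries of this list are the *stages*. An *option* at a stage is an assignment to the variables of its tuple that satisfies all constraints in the tuple. A stage has at most $N^{2d}$ options. If it has none, we reject the CSP.

Encode the $N$ values by binary words of length $bp^2$ with relative distance at least $1/4$. The greedy Gilbert–Varshamov construction finds such a code in time $N^{O(1)}$. Regard each word as a list of $b$ matrices of size $p\times p$ over $\mathbb F_2$.

A variable that occurs in $\Delta$ constraints owns $\Delta b$ *cells*, so there are $B$ cells in total. A value of the variable fills its cells with $\Delta$ copies of the corresponding list of matrices. Let $J_i$ be the set of cells owned by the variables of stage $i$. An option $F$ at this stage thus specifies a matrix $F_c$ for every $c\in J_i$.

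**Records and tags.** Let $\Lambda_i=(\mathbb F_2^p)^{J_i\times[\rho]}$. For each $z\in\Lambda_i$, an option $F$ at stage $i$ has the *record*
$$(z_{c,j},\,F_cz_{c,j})_{c\in J_i,\ j\in[\rho]}.$$
Let $W(F)$ be the set of these $|\Lambda_i|$ records, and let $W_i$ be the union of $W(F)$ over the options at stage $i$.

A *test* $x$ picks a matrix position $x_c\in[p]^2$ for each of the $B$ cells. A *reply* $u$ gives a bit $u_c$ for each cell. The reply *errs* on $c\in J_i$ for $F$ if $u_c\ne F_c[x_c]$.

For a record $\omega=(z_{c,j},z'_{c,j})_{c,j}$, define the *tag* $\phi_i(\omega,x,u)\in\Lambda_i$ as follows. For each $c$ and $j$, write $x_c=(a,a')$ and overwrite coordinate $a'$ of $z_{c,j}$ with
$$(1+u_c)\,z_{c,j}[a']+z'_{c,j}[a].$$

**Claim 4.8.** *If $u$ errs on exactly $r$ cells for $F$, then $|\phi_i(W(F),x,u)|=2^{-\rho r}|\Lambda_i|$.*

*Proof.* For a record of $F$, the new coordinate equals $(1+u_c+F_c[a,a'])\,z_{c,j}[a']$ plus a function of the other coordinates of $z_{c,j}$. The map on $z_{c,j}$ is therefore bijective if $u_c$ is correct, and two-to-one otherwise. ◇

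**The gadget.** Let $\Gamma_i$ be a star with one leaf for each option at stage $i$. Its links have length 1 and price $\pi_i=\prod_{j<i}|\Lambda_j|^{-1}$. Its groups are indexed by $\omega\in W_i$, and the group $\omega$ consists of the options $F$ with $\omega\in W(F)$.

Divide the stages into consecutive blocks of $L$ stages. For each block, form the chain of its stars with $D=1$ and connectors of price 1. Start with the chain of the first block. At every end vertex, attach a fresh copy of the chain of the next block by its root, and repeat. The end vertices of the last block correspond bijectively to the sequences $\omega=(\omega_1,\dots,\omega_h)\in W_1\times\dots\times W_h$. A link at stage $i$ has a *type* $(\omega_{<i},F)$, given by the earlier records and its option.

The final gadget has height $h$ and one group $(x,\zeta_1,\dots,\zeta_h)$ for every test $x$ and all $\zeta_i\in\Lambda_i$. The vertex $\omega$ belongs to this group if there is a single reply $u$ with
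$$\phi_i(\omega_i,x,u)=\zeta_i\quad\text{for all } i\in[h].\tag{3}$$

We have $\prod_i|\Lambda_i|\le2^{h\rho pB}=2^{2bp^2}\le N^{14}$ and $|W_i|\le|\Lambda_i|^2$. There are $p^{2B}\le N^{28}$ tests and $2^B\le p^{2B}$ replies. A vertex is specified by records and at most $L$ options. Hence the size and the construction time are $N^{O(dL)}$. The number of groups is at least $2^B\ge N^{1/p^2}$.

**Satisfiable case.** Let $F_1,\dots,F_h$ be the restrictions of a satisfying assignment. Upgrade all star links on the direct routes that use these options and records $\omega_i\in W(F_i)$. Stage $i$ has $1/\pi_i$ such links, so the price is $h$. Each of these routes has $h/L$ connectors and length at most $\alpha h+h/(\alpha L)\le(\alpha+\varepsilon)h$.

Given a group, use the reply that reports the true matrix entries of the assignment. By Claim 4.8, there are records $\omega_i\in W(F_i)$ that satisfy (3). So the gadget is improvable.

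**Unsatisfiable case.** Fix an integral investment $y$. Call a type *bought* if some link of that type is upgraded. The prices $\pi_i$ of the bought types sum to at most $\pi(y)$.

Call stage $i$ *served* for $\omega$ if some type $(\omega_{<i},F)$ with $\omega_i\in W(F)$ is bought. In this case, fix one such option $F(\omega_{\le i})$, depending only on $\omega_{\le i}$. The blocks are attached at cut vertices, so distances add over the blocks. By Lemma 4.2, the distance to $\omega$ is at least the number of its unserved stages.

Thus a group saves at most $\varepsilon h$, unless it contains a vertex $\omega$ with more than $\varepsilon h$ served stages. Call such a group *exceptional*. For each exceptional group, fix such an $\omega$ and a reply $u$ satisfying (3). We charge the group to a bought type. Note that $\omega_{<i}$, $x$ and $u$ determine $\zeta_1,\dots,\zeta_{i-1}$.

*Case 1: at some served stage $i$, the reply errs on at least $\theta B/h$ cells for $F=F(\omega_{\le i})$.* Charge the type $(\omega_{<i},F)$. Fix this type and the test. There are at most $2^B$ replies. Each determines the earlier tags and, by Claim 4.8, leaves at most a fraction $2^{-\rho\theta B/h}\le2^{-2B}$ of the values for $\zeta_i$. So the type is charged in this way by at most a fraction $2^{-B}\pi_i$ of all groups.

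*Case 2: otherwise.* Let $i$ be the last served stage, and charge $(\omega_{<i},F(\omega_{\le i}))$. This type determines the set $I$ of served stages and their options. The reply errs for these options on at most $\theta B$ cells altogether. Call any reply with this property *plausible* for $x$. The type is charged by at most a fraction
$$\pi_i\cdot\mathbb E_x[\text{number of plausible replies}]\tag{4}$$
of all groups. We now bound the expectation.

At most $\tau k$ constraints occur in no stage of $I$, since otherwise $|I|\le L((1-\tau)k)^d\le\varepsilon h$. Consequently, the variables that none of the options assigns own at most $2\tau kb=\tau B$ cells.

Call a variable *contested* if two of the options give it different values. Take an assignment that agrees with the options on all uncontested variables. It satisfies every constraint that occurs in a stage of $I$ and has no contested variable. At least $(\varepsilon_0-\tau)k$ constraints must therefore contain a contested variable, and these variables own at least $(\varepsilon_0-\tau)B/2$ cells. Let $\kappa_c$ be the fraction of positions in cell $c$ on which two of the options disagree. The distance of the code gives
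$$\sum_c\kappa_c\ge(\varepsilon_0-\tau)B/8.$$

Fix a set $Y$ of at most $\theta B$ cells, and consider replies that err only in $Y$. Such a reply exists only if the test avoids all disagreements outside $Y$. This has probability
$$\prod_{c\notin Y}(1-\kappa_c)\le e^{\theta B-(\varepsilon_0-\tau)B/8}.$$
Given the test, there are at most $2^{\theta B+\tau B}$ such replies. There are at most $(e/\theta)^{\theta B}$ choices of $Y$. The expectation in (4) is thus at most
$$(2e^2/\theta)^{\theta B}\,2^{\tau B}\,e^{-(\varepsilon_0-\tau)B/8}\le\exp\!\Big(\varepsilon_0B\Big(\frac1{40}+\frac{\ln2}{20}-\frac{19}{160}\Big)\Big)\le e^{-\varepsilon_0B/20}.$$

Summing both cases over the bought types shows that at most a fraction $2e^{-\varepsilon_0B/20}\pi(y)$ of the groups is exceptional. No group saves more than $h$. Since $h\le p$ and $B\ge12\log N/p^2$,
$$\mathbb E_g[\operatorname{sav}_y(g)]\le\varepsilon h+2he^{-\varepsilon_0B/20}\pi(y)\le\varepsilon h+\pi(y)/K.\qquad∎$$

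*Proof of Theorem 4.1(c).* Suppose that the algorithm exists. Lemmas 4.7 and 4.3 produce an instance with $N^{1/p^2}\le m\le N^c$, for a constant $c$ independent of $k$. By the assumptions on $g$, we can compute $N_0(k)\ge2^{p^2}$ such that
$$m^{1/g(m)}\le N^{\varepsilon_0/(4p^2)}\le\varepsilon K\qquad\text{whenever } N\ge N_0(k).$$
For these $N$, the algorithm decides the gap CSP in time $N^{O(1)}$. For smaller $N$, exhaustive search takes time bounded by a computable function of $k$. This contradicts Theorem 4.6. ∎

### 4.4 Matching Algorithms

Just beyond these thresholds, the achievable ratio drops from $1/\alpha$ to almost 1. This follows from known algorithms for directed trees, applied to a time-expanded network. The proof is in Appendix B.

**Theorem 4.9.** *Fix a rational $\alpha\in(0,1)$ and constants $\varepsilon,\delta\in(0,1)$. On hub instances, there is*

*(a) a polynomial-time $(1+\varepsilon,\,O((m+n)^\delta))$-algorithm for either objective, and*

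*(b) a quasi-polynomial-time $(1+\varepsilon,\,O(\log(m+n)))$-algorithm for the utilitarian objective.*

The instances of Theorem 4.1 have $n\le m$. Thus parts (a) and (b) above match parts (c) and (b) of that theorem, respectively.

## 5 Conclusion

For a fixed positive discount factor, the trivial guarantee for transit investment cannot be improved by any constant unless $\mathrm P=\mathrm{NP}$, even with a single hub. Table 1 shows how much additional budget changes this.

**Table 1.** Best constant ratio on hub instances with $n\le m$, for fixed rational $\alpha\in(0,1)$.

| Running time | Objective | Budget factor | Ratio | Assumption | Theorem |
|---|---|---|---|---|---|
| polynomial | both | any constant | exactly $1/\alpha$ | $\mathrm P\ne\mathrm{NP}$ | 4.1(a) |
| polynomial | both | $m^{1/g(m)}$, $g$ as in 4.1(c) | exactly $1/\alpha$ | ETH | 4.1(c) |
| polynomial | both | $O(m^\delta)$ | at most $1+\varepsilon$ | none | 4.9(a) |
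| quasi-polynomial | both | $\log^{1-\eta}m$ | exactly $1/\alpha$ | NP not in quasi-polynomial time | 4.1(b) |
| quasi-polynomial | utilitarian | $O(\log m)$ | at most $1+\varepsilon$ | none | 4.9(b) |

Several questions remain. We have not determined the quasi-polynomial threshold for the egalitarian cost, so fairness may require more overspending than efficiency. Theorem 4.1(c) uses ETH only through Theorem 4.6, and it would be interesting to base it on $\mathrm{FPT}\ne\mathrm W[1]$. Finally, our instances have widely varying edge weights, and our proofs say nothing about unit weights or planar networks.

## Appendix A: The Set Systems

*Proof of Lemma 4.4.* We use the standard form of Label Cover (Arora et al., 1998; Raz, 1998; Feige, 1998). There is a constant $c>0$ such that, given a 3-CNF formula of size $\nu$ and an integer $r\ge1$, one can construct the following in time $\nu^{O(r)}$:

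- a bipartite graph on $A\cup B$, with degree $3^r$ on $A$ and degree $5^r$ on $B$;
- label sets $\Sigma_A$ and $\Sigma_B$, of sizes $7^r$ and $2^r$;
- a map $\psi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$.

A labeling satisfies $ab$ if $\psi_{ab}$ maps the label of $a$ to that of $b$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a fraction $2^{-cr}$. Choose $r=O(\log h)$ with $2^{1-cr}\le h^{-4}$.

Let $\mathbb F$ be the field with $5^r$ elements, and regard $\Sigma_B$ as a subset of $\mathbb F$. For each $b\in B$, fix a bijection $\iota_b$ from its neighbors to $\mathbb F$. Let $U$ consist of the pairs $(b,f)$, where $b\in B$ and $f\in\mathbb F[X]$ has degree at most 2. For $a\in A$ and $\sigma\in\Sigma_A$, put
$$S_{a,\sigma}=\{(b,f): b\text{ is adjacent to }a\text{ and } f(\psi_{ab}(\sigma))=\iota_b(a)\}.$$
Each set has size $3^r5^{2r}=|U|/q$, where $q=|A|$. Given a satisfying labeling, the $q$ sets of the chosen labels partition $U$. Indeed, if $b$ has label $\xi$, then $(b,f)$ lies only in the set of the neighbor $\iota_b^{-1}(f(\xi))$.

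Suppose now that the formula is unsatisfiable. Fix a subfamily, and let $\mathcal F_a$ be the set of labels $\sigma$ for which it contains $S_{a,\sigma}$. Then $\mathbb E[Z]=\mathbb E_a|\mathcal F_a|$. If this is at least 2, then $\mathbb E[(Z-1)^+]\ge1$ and we are done. So assume that it is less than 2.

Let $N_{b,\xi}$ be the set of neighbors $a$ of $b$ with $\xi\in\psi_{ab}(\mathcal F_a)$. Put $x_{b,\xi}=|N_{b,\xi}|/5^r$ and $x_b=\max_\xi x_{b,\xi}$. Label each $b$ with a maximizer $\xi_b$, and each $a$ with a uniformly random member of $\mathcal F_a$, or arbitrarily if there is none. For a random edge $ab$, let $I$ indicate that $a\in N_{b,\xi_b}$. Reading $0/0$ as 0, our labeling satisfies an expected fraction of at least $\mathbb E[I/|\mathcal F_a|]$ of the edges. By Cauchy–Schwarz,
$$(\mathbb E_b[x_b])^2=(\mathbb E[I])^2\le\mathbb E\big[I/|\mathcal F_a|\big]\cdot\mathbb E|\mathcal F_a|\le2^{1-cr}\le h^{-4}.\tag{5}$$

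Now fix $b$ and choose $f$ uniformly. The events $f(\xi)\in\iota_b(N_{b,\xi})$, for $\xi\in\Sigma_B$, are 3-wise independent and have probabilities $x_{b,\xi}$. At most $Z$ of them occur, and at least one occurs if $Z\ge1$. Hence $p_b:=\Pr[Z\ge1\mid b]\le\sum_\xi x_{b,\xi}$.

Choose an inclusion-maximal set of these events whose probabilities have sum $s\le p_b$. Then $s\ge p_b-x_b$, and so $s^2\ge p_b^2-2x_b$. Let $Z'$ count the chosen events that occur. As $s\le1$, 3-wise independence gives
$$\mathbb E\binom{Z'}2\ge\frac{s^2-x_b}2\qquad\text{and}\qquad\mathbb E\binom{Z'}3\le\frac13\,\mathbb E\binom{Z'}2.$$
Every integer $z\ge0$ satisfies $(z-1)^+\ge\binom z2-\binom z3$. Therefore,
$$\mathbb E[(Z-1)^+\mid b]\ge\frac{s^2-x_b}3\ge\frac{p_b^2}3-x_b.$$
Averaging over $b$, and using Jensen's inequality and (5), proves (1). ∎

## Appendix B: The Algorithms

We use two results on rooted digraphs with nonnegative integer arc costs and a set of target vertices.

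- For every fixed $j$, a cheapest arborescence that reaches at least $K$ targets can be approximated within $O(K^{1/j})$ in polynomial time (Charikar et al., 1999).
- In a digraph with $M$ vertices, the maximum number of targets reached by an arborescence within a given budget can be approximated within $O(\log M)$ in quasi-polynomial time (Ghuge and Nagarajan, 2019, Theorem 1.1).

*Proof of Theorem 4.9.* Let $R=c^{\rm UT}(\emptyset)$. We may assume that $R>0$ and that $\varepsilon$ is rational. The utilitarian optimum is at least $\alpha R$, and the egalitarian optimum is at least $\alpha R/n$.

Put $\Delta=\varepsilon\alpha R/(2nm)$. Give each edge $e$ the rounded length $\lceil w(e)/\Delta\rceil$, or $\lceil\alpha w(e)/\Delta\rceil$ if it is upgraded. The resulting distances $\hat\delta_S$ satisfy
$$\delta_S(a)\le\Delta\,\hat\delta_S(a)\le\delta_S(a)+m\Delta.$$
Rounding therefore changes either objective by at most $\varepsilon\,\mathrm{OPT}/2$. All rounded distances of agents are at most $T=\lceil R/\Delta\rceil+m=O(nm)$.

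Build a digraph on $V\times[T]_0$ with root $(t,0)$. For each edge, each direction and each time, add two arcs, as long as their heads exist. One is free and advances the time by the ordinary rounded length. The other costs 1 and advances it by the upgraded rounded length. Add free arcs from $(v,i)$ to $(v,i+1)$. Finally, add a target $(a,i)$ for every agent $a$ and every $i\in[T]_0$, entered by a free arc from $(s_a,i)$.

An arborescence of cost $b$ gives a set $S$ of at most $b$ edges, with $\hat\delta_S(a)\le i$ for every target $(a,i)$ that it reaches. Conversely, for any $S$, a shortest-path tree from the hub lifts to an arborescence of cost at most $|S|$ that reaches every target with $\hat\delta_S(a)\le i$. The number of these targets is $\sum_a(T+1-\hat\delta_S(a))$.

For (a), use the first result with $j=\lceil3/\delta\rceil$. For the egalitarian cost, try every $i$ and require all $n$ targets $(a,i)$. For the utilitarian cost, use all targets and try every $K\le n(T+1)=O(n^2m)$. For the correct guess, we obtain $O((m+n)^\delta)\beta$ edges whose rounded cost is at most that of an optimal solution. Return the best candidate within this size bound.

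For (b), discard the targets that are reachable for free. An optimal solution reaches $K^*\le R/\Delta+nm\le2R/\Delta$ of the others. Apply the second result with budget $\beta$, discard the targets reached, and repeat. If its approximation ratio is $\varrho=O(\log(m+n))$, each round multiplies the shortfall from $K^*$ by at most $1-1/\varrho$. After $\lceil\varrho\ln(4/(\alpha\varepsilon))\rceil$ rounds, the shortfall is at most $\alpha\varepsilon R/(2\Delta)$. The union of the edge sets thus loses at most a further $\alpha\varepsilon R/2\le\varepsilon\,\mathrm{OPT}/2$. ∎
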